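# The Complexity of Incremental Optimization with First-Order Surrogate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many first-order surrogates are needed to minimize an average of $T$ convex functions. Suppose that the objective is $\mu$-strongly convex, that the approximation errors are $L$-smooth, and that the surrogates are $\rho$-strongly convex and fall into $K$ classes modulo affine functions. We show that the answer is
$$T+\sqrt{TL/\mu}+K^{3/4}\big(L(L-\rho)\big)^{1/4}/\sqrt{\mu},$$
up to a factor $T^{o(1)}$ and the logarithm of the accuracy. This has two consequences. First, no randomized algorithm attains the $\sqrt T$ rate of accelerated variance reduction with general surrogates, even when all components are convex quadratics and all surrogates are majorant. Second, that rate is attainable, up to $T^{o(1)}$, with arbitrary non-smooth surrogates whenever $K\le T^{2/3}$, and the exponent $2/3$ is sharp.

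## 1. Introduction

Majorization-minimization methods replace an objective by a simpler function, minimize it, and repeat (Lange et al., 2000). Mairal (2013) showed that much of their theory follows from one property, the smoothness of the approximation error. His *first-order surrogates* cover proximal gradient methods, DC programming, and variational and Jensen bounds. For an average of $T$ functions he proposed the incremental scheme MISO, which computes one surrogate per iteration.

The analysis of MISO left two gaps, both pointed out by its author. The convex rates need surrogates whose strong convexity $\rho$ is at least the smoothness $L$ of their error. In addition, the resulting complexity, of order $TL/\mu$, is worse than the complexity $T+L/\mu$ of SAG and SDCA (Le Roux et al., 2012; Shalev-Shwartz & Zhang, 2013). For surrogates built from gradients, the second gap has since been closed (Mairal, 2015; Lin et al., 2015), and the optimal complexity is $T+\sqrt{TL/\mu}$ (Woodworth & Srebro, 2016; Allen-Zhu, 2017).

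We determine the complexity for the whole class of first-order surrogates. It depends on $\rho$ and on the number $K$ of different *shapes* among the surrogates. We present in turn:

- a basic accelerated scheme, used by all our algorithms;
- an incremental scheme for arbitrary surrogates, whose cost grows as $T^{3/4}\sqrt{L/\mu}$;
- a matching lower bound for all randomized algorithms, with convex components and majorant surrogates;
- a recursive scheme that replaces $T^{3/4}$ by $\sqrt T+K^{3/4}$, which the lower bound also matches.

The first two items adapt known methods, notably those of Monteiro & Svaiter (2013) and Allen-Zhu (2018). The last two are our main contributions.

The exponent $3/4$ is known to be optimal when the smoothness or similarity of the components holds only *on average* (Zhou & Gu, 2019; Han et al., 2021; Lin et al., 2023). Peng et al. (2026) recently obtained tight lower bounds under individual smoothness, with nonconvex components. When the components are individually smooth *and* convex, better rates hold, both for gradients and for second-order Taylor models (compare Zhang et al., 2026, with Tsedenov & Kovalev, 2026). Our lower bound shows that this gain disappears for general surrogates.

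On the algorithmic side, a single shared surrogate appears in work on proxy losses and Hessian similarity (Kovalev et al., 2022; Woodworth et al., 2023). The best published incremental bounds that we know in that setting grow as $T^{3/4}$ (Khaled & Jin, 2023; Lin et al., 2023). The recursive scheme improves this exponent whenever $K\le T^{1-c}$ for a fixed $c>0$, and it assumes no relation between different shapes.

## 2. Setting and Main Result

Let $\Theta\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $f^1,\dots,f^T:\mathbb R^p\to\mathbb R$ be convex. Starting from $\theta_0\in\Theta$, we want to solve
$$\min_{\theta\in\Theta}\ f(\theta)\triangleq\frac1T\sum_{t=1}^Tf^t(\theta).$$
We denote a minimizer by $\theta^\star$ and the minimum by $f^\star$. Norms are Euclidean, and "$L$-smooth" means differentiable with an $L$-Lipschitz gradient. Throughout, $L>0$ and $0\le\rho\le L$.

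**Definition 2.1 (First-Order Surrogate; Mairal, 2013).** The set $\mathcal S_{L,\rho}(f^t,\kappa)$ consists of the $\rho$-strongly convex functions $g:\mathbb R^p\to\mathbb R$ whose error $h\triangleq g-f^t$ is $L$-smooth, with $h(\kappa)=0$ and $\nabla h(\kappa)=0$. The surrogate is *majorant* if $g\ge f^t$.

The original definition also asks that $g\ge f^t$ at the minimizers of $g$. Our upper bounds do not use this condition and our lower bounds use majorant surrogates, so the results hold under either convention.

**Definition 2.2 (Surrogate Oracle and Shapes).** A *call* submits an index $t$ and a point $\kappa\in\Theta$, and receives a function in $\mathcal S_{L,\rho}(f^t,\kappa)$. The oracle has $K$ *shapes* if the $T$ surrogates returned at $\theta_0$ fall into at most $K$ classes modulo affine functions.

We count calls only. Computations on surrogates already received, including exact minimization, are free. Algorithms know the parameters of the problem class.

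Every oracle has $T$ shapes. Proximal gradient surrogates with a common regularizer have one shape and $\rho=L$. For DC programming surrogates, $K$ is at most the number of distinct convex parts, for instance one per task or per stratum of the data, and $\rho$ may be zero. Variational and Jensen surrogates typically have $K=T$. We define
$$\Gamma_K(\mu)\triangleq\sqrt{\frac{TL}{\mu}}+K^{3/4}\,\frac{\big(L(L-\rho)\big)^{1/4}}{\sqrt\mu}.$$
The letters $c,C$ denote positive universal constants. We write $\chi(T)\triangleq\exp\big(C\sqrt{\log T\,\log\log T}\big)$ for $T\ge16$, and $\chi(T)\triangleq C$ otherwise.

**Proposition 2.1 (Complexity of Incremental Surrogate Optimization).** *Let $1\le K\le T$ and $0<\varepsilon\le1/100$. Consider instances of any dimension with $K$ shapes and a $\mu$-strongly convex objective. Let $N(\varepsilon)$ be the least number of calls with which a randomized algorithm can guarantee $\|\hat\theta-\theta^\star\|^2\le\varepsilon\|\theta_0-\theta^\star\|^2$ with probability $2/3$. Then*
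$$c\,\big(T+\Gamma_K(\mu)\big)\ \le\ N(\varepsilon)\ \le\ \chi(T)\,\big(T+\Gamma_K(\mu)\big)\log(1/\varepsilon).$$
*When $\Gamma_K(\mu)\ge16T$, the lower bound also carries the factor $\log(1/\varepsilon)$.*

*Assume instead that $f$ is convex and $\|\theta_0-\theta^\star\|\le R$. For any $\varepsilon>0$, the number of calls needed to guarantee $f(\hat\theta)-f^\star\le\varepsilon$ with probability $2/3$ lies between $c$ and $\chi(T)$ times $T+\Gamma_K(\varepsilon/R^2)$.*

*In both statements, $\chi(T)$ can be replaced by $C\log(2T)$ when $K=T$.*

Two thresholds can be read from the formula. For $K=T$, the first term of $\Gamma_K$ dominates exactly when $\rho\ge L(1-1/T)$. Thus the condition $\rho\ge L$ of MISO is essentially necessary for the $\sqrt T$ rate. For $\rho=0$, the first term dominates exactly when $K\le T^{2/3}$.

The proposition combines Propositions 4.1, 5.1 and 6.1 below. All proofs are in Appendix B.

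## 3. Basic Accelerated Scheme

We say that $F=\varphi-e$ is *$(M,\ell)$-split*, with $0\le\ell\le M$, if $\varphi$ is known and $(M-\ell)$-strongly convex, and $e$ is convex and $M$-smooth. A *pass* is one evaluation of $\nabla e$. The constants add under nonnegative combinations. They can also be increased, by adding the same multiple of $\|\cdot\|^2$ to $\varphi$ and $e$.

After $T$ calls at $\theta_0$, choose one surrogate $g_k$ of each shape $k$. If $f^t$ has shape $k$, then
$$f^t=\varphi_k-e^t,\qquad\varphi_k\triangleq g_k+\tfrac L2\|\cdot\|^2,\tag{1}$$
is a $(2L,L-\rho)$-split. A call at $(t,\kappa)$ that returns $g$ gives $\nabla e^t(\kappa)=\nabla(\varphi_k-g)(\kappa)$. Our algorithms use the oracle only in this way.

We write $\partial_\Theta F$ for the subdifferential of $F$ plus the indicator of $\Theta$, and $\theta_F$ for a minimizer of $F$ on $\Theta$. The next definition is the relative error criterion of Monteiro & Svaiter (2013).

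**Definition 3.1 (Certified Step).** Let $F$ be convex and $\beta>0$. A *$\beta$-step for $F$ at $\kappa$* is a pair $(\theta,a)$ such that $a\in\partial_\Theta F(\theta)$ and $\langle a,\kappa-\theta\rangle\ge\|a\|^2/(2\beta)$.

**Algorithm 1: Accelerated Scheme**

*Input:* $F$; $\theta_0\in\Theta$; $\beta$; $N$. Set $z_0=\theta_0$ and $A_0=0$. For $s=1,\dots,N$:

1. Let $\alpha_s>0$ solve $\beta\alpha_s^2=A_{s-1}+\alpha_s\triangleq A_s$.
2. Compute a $\beta$-step $(\theta_s,a_s)$ at $\kappa_s\triangleq(A_{s-1}\theta_{s-1}+\alpha_sz_{s-1})/A_s$.
3. Let $z_s$ be the projection of $z_{s-1}-\alpha_sa_s$ on $\Theta$.

*Output:* $\theta_N$.

**Lemma 3.1 (Basic Properties).** *Let $F$ be convex.*

- *A $\beta$-step at $\kappa$ satisfies $\langle a,\theta-\theta_F\rangle\le\frac\beta2\|\kappa-\theta_F\|^2$. If $F$ is $\beta$-strongly convex, then $\|\theta-\theta_F\|^2\le\frac12\|\kappa-\theta_F\|^2$.*
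- *Algorithm 1 satisfies $F(\theta_N)-F(\theta_F)\le2\beta\|\theta_0-\theta_F\|^2/N^2$. If $F$ is $\mu$-strongly convex and $N\ge\sqrt{8\beta/\mu}$, then $\|\theta_N-\theta_F\|^2\le\frac12\|\theta_0-\theta_F\|^2$.*

Certified steps can be obtained from any linearly convergent method, by testing its iterates with one majorization-minimization step.

**Lemma 3.2 (Certification).** *Let $F$ be convex and $(M,\ell)$-split, let $\kappa\in\Theta$, and put $H\triangleq F+\frac\beta2\|\cdot-\kappa\|^2$. If $\beta\ge M$, a $\beta$-step at $\kappa$ costs two passes.*

*If $\beta<M$, suppose that a randomized procedure generates $x_1,x_2,\ldots\in\Theta$ with*
$$\mathbb E\|x_s-\theta_H\|^2\le(M/\beta)\,2^{-s}\|\kappa-\theta_H\|^2.$$
*Suppose also that generating one point and making two passes costs at most $S$ in conditional expectation. Then a $\beta$-step at $\kappa$ has expected cost $O(S\log(2M/\beta))$.*

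## 4. Incremental Scheme

Let $F=\frac1n\sum_{k=1}^n(\varphi_k-e_k)$ be a convex average of $(M,\ell)$-split functions, which need not be convex themselves. Write $\varphi$ and $e$ for the two averages. Algorithm 2 is a form of SVRG (Johnson & Zhang, 2013) for $H=F+\frac\beta2\|\cdot-\kappa\|^2$. Its analysis combines the variance bound of Allen-Zhu & Yuan (2016) with the potential function used by Woodworth et al. (2023) and Lin et al. (2023).

**Algorithm 2: One Epoch of the Incremental Scheme**

*Input:* $x_0\in\Theta$. Compute $\nabla e(x_0)$. For $s=1,\dots,128n$:

1. Draw $k$ uniformly and set $v_s\triangleq\nabla e_k(x_{s-1})-\nabla e_k(x_0)+\nabla e(x_0)$.
2. Let $x_s$ minimize $\varphi(x)+\frac\beta2\|x-\kappa\|^2-\langle v_s,x\rangle+16n\beta\|x-x_{s-1}\|^2$ on $\Theta$.

*Output:* the average of $x_1,\dots,x_{128n}$.

**Lemma 4.1 (Incremental Steps).** *If $\beta\ge M/n+\sqrt{M\ell/n}$, an epoch at least halves the expected optimality gap of $H$. A $\beta$-step for $F$ then takes $O(n\log(2n))$ evaluations of the $\nabla e_k$ in expectation.*

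**Proposition 4.1 (Convex Analysis for Arbitrary Surrogates).** *If $f$ is $\mu$-strongly convex and $\varepsilon\le1/2$, one can find $\hat\theta$ with $\|\hat\theta-\theta^\star\|^2\le\varepsilon\|\theta_0-\theta^\star\|^2$ using*
$$O\big((T+\Gamma_T(\mu))\log(2T)\log(1/\varepsilon)\big)$$
*calls in expectation. If $f$ is convex and $\|\theta_0-\theta^\star\|\le R$, one can reach $f(\hat\theta)-f^\star\le\varepsilon$ with $O\big((T+\Gamma_T(\varepsilon/R^2))\log(2T)\big)$ calls in expectation. The components need not be convex.*

Up to the factor $\log(2T)$, this is the rate of Allen-Zhu (2018) for sums of nonconvex functions. The next section shows that convexity of the components cannot improve it.

## 5. Lower Bounds

The obstruction is visible in two variables. The convex function $\Lambda(x-\epsilon y)^2$ has a steep valley, and it differs from $\Lambda x^2$ by a function that is only $O(\Lambda\epsilon)$-smooth. A surrogate can therefore describe the steepness of a valley without revealing its direction. We arrange many such valleys on a tree.

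Let $V$ have an orthonormal basis $(b_w)$ indexed by the words $w$ of length at most $D$ over $\{1,\dots,n\}$. Let $P_k$ project on the words that end with $k$, the empty word being assigned to $k=1$. Define
$$\mathbf Cb_w\triangleq n^{-1/2}\sum_{k=1}^nb_{wk}\quad\text{if }|w|<D,\qquad\mathbf Cb_w\triangleq0\quad\text{otherwise.}$$
Then $\|\mathbf C\|\le1$, whereas $\|P_k\mathbf C\|\le n^{-1/2}$. For $\nu\in(0,1)$, consider the convex quadratics
$$F^k(x)\triangleq\tfrac\Lambda2\big\|P_k\big((I-\nu\mathbf C)x-b_\emptyset\big)\big\|^2.\tag{2}$$
The Hessian of $F^k$ is within $O(\Lambda/\sqrt n)$ of the known matrix $\Lambda P_k$. We may thus take $\Lambda$ of order $\sqrt n\,L$, which is the source of the extra factor $n^{1/4}$. On the other hand, a sequence of calls discovers only the words that are subsequences of it, so each level of the tree costs $\Omega(n)$ calls.

**Proposition 5.1 (Lower Bounds).** *Let $\Theta=\mathbb R^p$ and $\theta_0=0$, and fix a randomized algorithm that makes at most $N$ calls. In each case below, there is an instance with convex quadratic components, a $\mu$-strongly convex average, and majorant quadratic surrogates in $\mathcal S_{L,\rho}$ with $K$ shapes, on which the stated inequality holds with probability at least $1/2$.*

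- *If $N\le T/2$, then $\|\hat\theta-\theta^\star\|^2\ge\frac14\|\theta^\star\|^2$.*
- *If $N\ge1$ and $\Gamma_K(\mu)\ge16T$, then $\|\hat\theta-\theta^\star\|^2\ge\frac1{32}\exp\big(-192N/\Gamma_K(\mu)\big)\|\theta^\star\|^2$.*

*The norm $\|\theta^\star\|$ can be given any positive value.*

Arjevani & Shamir (2017, Theorem 3) also use an exponentially large space to encode all orders of the components. Random rotations were used for finite sums by Woodworth & Srebro (2016), and for exact matrix-vector queries by Chewi et al. (2023). What is new here is a convex instance in which the unknown part of each component is $\sqrt n$ times smaller than the known part.

## 6. Recursive Scheme

The instance (2) needs a different shape for each letter. When many components share a shape, we can hope to replace them by a subsample. The usual justification is the inequality $\|\nabla u\|^2\le2Lu$ for a smooth nonnegative function $u$. Here the components need not be smooth, and their errors are not controlled by their values. A related difficulty led Dragomir et al. (2021) to a regularity assumption on the reference function. We avoid such assumptions by regularizing with dilated copies of a component.

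### 6.1. A Dilation Inequality

Let $\nabla\varphi(x,d)$ denote a directional derivative. For a convex $\varphi$, define
$$V_\varphi(x,x')\triangleq-\nabla\varphi(x,x'-x)-\nabla\varphi(x',x-x').$$
This quantity is nonnegative and additive in $\varphi$. It equals $\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle$ when $\varphi$ is differentiable. Given $\delta>0$ and an integer $J\ge1$, we use a grid that is geometric near both ends of $[0,1]$:
$$\tau_j\triangleq\frac1{1+(1+\delta)^{-j}}\quad(|j|\le J),\qquad\eta\triangleq\tau_{-J}=1-\tau_J.$$

**Lemma 6.1 (Dilation Inequality – Key Lemma).** *Let $u=\varphi-e$ and $u'=\varphi-e'$ be convex and nonnegative on $\mathbb R^p$, with $u(0)=u'(0)=0$. Assume that $e,e'$ are convex and $M$-smooth with $\nabla e(0)=\nabla e'(0)$. Then $h\triangleq u'-u$ satisfies, for all $z,z'$,*
$$\langle\nabla h(z),z-z'\rangle\le\delta\big(u(z)+u'(z)\big)+2\sum_{|j|\le J}\frac{V_\varphi(\tau_jz,\tau_jz')}{\tau_j}+2\eta M\|z\|\,\|z-z'\|.$$

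### 6.2. Subsampling

Assume $T\ge16$. We split the $K$ classes into at most $2K$ groups of size at most $\lceil T/K\rceil$. We then add groups containing only the zero function, so that there are exactly $n\triangleq2K$ groups.

For $t$ in group $G_k$, put $f_{k,t}\triangleq(n|G_k|/T)f^t$. The scale factor is at most $4$, and $f$ is the average of the $n$ group averages. By (1), we may write $f_{k,t}=\varphi_k-e_{k,t}$ as an $(M,\ell)$-split, with one function $\varphi_k$ per group, $M\triangleq8L$ and $\ell\triangleq4(L-\rho)$. We fix
$$Q\triangleq\big\lceil e^{\sqrt{\log T\log\log T}}\big\rceil,\qquad\delta\triangleq\frac1{100Q},\qquad J\triangleq\Big\lceil\frac{\log(T/\delta)}\delta\Big\rceil,\qquad B\triangleq\frac{4(2J+1)}\delta,$$
and $i_0\triangleq\lceil\log_Q\lceil T/K\rceil\rceil$. Note that $i_0\le Q$ and $\eta^2\le\delta/T$.

**Definition 6.1 (Levels).** For $0\le i\le i_0$, a function has *level $i$* if, up to a constant, it equals
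$$r+\frac1n\sum_{k=1}^n\Big(R_k+\frac1{|I_k|}\sum_{t\in I_k}f_{k,t}\Big),$$
where:

- $r$ is a known convex quadratic;
- $I_k$ is a nonempty list of at most $BQ^i$ members of group $k$, with repetitions allowed;
- $R_k$ is a sum of at most $(i_0-i)(2J+1)$ terms $\theta\mapsto\frac\gamma\tau f_{k,t}(y+\tau(\theta-y))$, with $y\in\Theta$, $0<\tau<1$ and $0<\gamma\le4/B$.

The objective $f$ has level $i_0$. Each term of $R_k$ is convex and $(\gamma\tau M,\gamma\tau\ell)$-split, and the weights $\gamma$ sum to at most $i_0\delta\le1$. Hence a function of level $i$ is an average of $n$ convex $(2M,2\ell)$-split functions. The gradient of the smooth part of each costs at most $2BQ^i$ calls.

Let $H$ have level $i\ge1$ with $r$ being $\beta$-strongly convex, and let $a\in\partial_\Theta H(y)$. Put $W_0\triangleq r+\frac1n\sum_kR_k$. After a pass at $y$, we can write
$$a=a_0+\frac1n\sum_k\frac1{|I_k|}\sum_{t\in I_k}\big(\xi_k-\nabla e_{k,t}(y)\big),\qquad a_0\in\partial_\Theta W_0(y),\quad\xi_k\in\partial\varphi_k(y).$$
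Subtracting the corresponding tangents gives
$$\begin{aligned}W(\theta)&\triangleq W_0(\theta)-W_0(y)-\langle a_0,\theta-y\rangle,\\u_{k,t}(\theta)&\triangleq f_{k,t}(\theta)-f_{k,t}(y)-\langle\xi_k-\nabla e_{k,t}(y),\theta-y\rangle.\end{aligned}$$
Let $m\triangleq BQ^{i-1}$ and $\alpha\triangleq(1-\delta)/(1+\delta)$. For each $k$, draw $t_{k,0},\dots,t_{k,m}$ independently and uniformly from $I_k$, and define
$$\hat H(\theta)\triangleq\alpha\langle a,\theta-y\rangle+W(\theta)+\frac1{nm}\sum_{k=1}^n\bigg[\sum_{l=1}^mu_{k,t_{k,l}}(\theta)+4\sum_{|j|\le J}\frac{u_{k,t_{k,0}}\big(y+\tau_j(\theta-y)\big)}{\tau_j}\bigg].\tag{3}$$
This function is $\beta$-strongly convex and has level $i-1$.

**Lemma 6.2 (Subsampling).** *Assume that $\beta\ge M/T$ and $nQ^{i-1}\beta\ge M$. The minimizer $z$ of $\hat H$ on $\Theta$ satisfies*
$$\mathbb E[H(z)-H(\theta_H)]\le4\delta\,\langle a,y-\theta_H\rangle.$$

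The proof combines Lemma 6.1 with replace-one stability (Bousquet & Elisseeff, 2002; see Wang et al., 2017, for its use with minibatch proximal steps). The condition on $\beta$ involves the total sample size over all groups, rather than the sample size within one group. This is what keeps $K$ out of the term $\sqrt{TL/\mu}$.

### 6.3. Convergence Analysis

Algorithm 3 alternates acceleration and subsampling, in the manner of recursive preconditioning (Spielman & Teng, 2004). Multiplying $\beta$ by $Q$ costs a factor $\sqrt Q$, and it allows the sample to shrink by a factor $Q$. Put $\beta_0\triangleq2M/n+2\sqrt{M\ell/n}$.

**Algorithm 3: Recursive Scheme**

*Input:* $F$ of level $i$; $\beta\ge M/T$; $\kappa\in\Theta$. *Output:* a $\beta$-step for $F$ at $\kappa$.

If $\beta\ge2M$, use the first case of Lemma 3.2. Otherwise, set $H\triangleq F+\frac\beta2\|\cdot-\kappa\|^2$ and $x_0\triangleq\kappa$. Apply Lemma 3.2, generating $x_s$ from $x_{s-1}$ by one of three rules.

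1. *Base,* if $i=0$. With $\beta_1\triangleq\max(\beta,\beta_0)$, run Algorithm 1 on $H$ from $x_{s-1}$ with parameter $\beta_1$ for $\lceil\sqrt{8\beta_1/\beta}\rceil$ iterations. Compute its steps by Lemma 4.1.
2. *Subsampling,* if $i\ge1$ and $nQ^{i-1}\beta\ge M$. Recursively compute a $Q\beta$-step $(y,a)$ for $H$ at $x_{s-1}$, and draw $\hat H$ as in (3). Then recursively take three successive $\beta$-steps for $\hat H$, starting at $x_{s-1}$.
3. *Acceleration,* otherwise. Run Algorithm 1 on $H$ from $x_{s-1}$ with parameter $Q\beta$ for $\lceil\sqrt{8Q}\rceil$ iterations. Compute its steps recursively.

**Proposition 6.1 (Convex Analysis for $K$ Shapes).** *Assume that the components are convex and that the oracle has $K$ shapes. Then the guarantees of Proposition 4.1 hold with $\Gamma_K$ in place of $\Gamma_T$ and $\chi(T)$ in place of $\log(2T)$.*

## 7. Conclusion

We have determined the number of first-order surrogates needed to minimize a convex finite sum. The bounds match up to a logarithm of $T$ for the full class $\mathcal S_{L,\rho}$, and up to $T^{o(1)}$ for every number of shapes. Smooth errors and convex components do not suffice for the rates of variance reduction. These rates are recovered when $\rho$ is within a fraction $1/T$ of $L$, or when there are at most $T^{2/3}$ shapes.

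Three questions remain open. We do not know whether $\chi(T)$ can be made polylogarithmic. Our hard instances have exponential dimension, and better rates may exist in moderate dimension. Finally, the results concern calls to the oracle, and we make no claim about the running time of the recursive scheme.

# Supplementary Material

**Outline.** Appendix A lists the standard facts that we use. Appendix B contains the proofs.

## A. Mathematical Background

**(A1) Bregman divergences.** Given subgradients $a,a'$ of a convex function $u$ at $x,x'$, put $D_u(w,x)\triangleq u(w)-u(x)-\langle a,w-x\rangle\ge0$. Then
$$D_u(w,x')=D_u(w,x)+D_u(x,x')+\langle a-a',w-x\rangle,\qquad D_u(x,x')\le\langle a-a',x-x'\rangle.$$

**(A2) Smooth convex functions** (Nesterov, 2004, Theorem 2.1.5). If $e$ is convex and $M$-smooth, so is $\frac M2\|\cdot\|^2-e$, and
$$\tfrac1{2M}\|\nabla e(x)-\nabla e(x')\|^2\le D_e(x,x')\le\tfrac M2\|x-x'\|^2.$$
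It follows that $x\mapsto\nabla e(x)-\frac M2x$ is $\frac M2$-Lipschitz. The difference of two such functions is therefore $M$-smooth.

**(A3) Subgradients** (Rockafellar, 1970, Theorems 23.4 and 23.8). For finite convex functions, $\partial_\Theta(u+v)=\partial_\Theta u+\partial v$ and $\nabla u(x,d)=\max_{a\in\partial u(x)}\langle a,d\rangle$.

**(A4) Strong convexity.** If $H$ is $\beta$-strongly convex, $x\in\Theta$ and $a\in\partial_\Theta H(x)$, then
$$H(x)-H(\theta_H)\ge\tfrac\beta2\|x-\theta_H\|^2,\qquad\langle a,x-\theta_H\rangle\ge\beta\|x-\theta_H\|^2.$$

**(A5) Random rotations.** Let $U$ be a uniformly distributed orthogonal map. Conditionally on finitely many adaptively chosen evaluations of $U$ and $U^\top$, it is uniform among the orthogonal maps consistent with them. This follows by induction from the invariance of Haar measure.

## B. Proofs of Lemmas and Propositions

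### B.1. Proof of Lemma 3.1

**One step.** By Definition 3.1,
$$\langle a,\theta-\theta_F\rangle\le-\frac{\|a\|^2}{2\beta}+\|a\|\,\|\kappa-\theta_F\|\le\frac\beta2\|\kappa-\theta_F\|^2.$$
The bound on the distance follows from (A4).

**Acceleration.** Put $\Delta_s\triangleq F(\theta_s)-F(\theta_F)$. We use convexity, Definition 3.1 with $A_s=\beta\alpha_s^2$, and the nonexpansiveness of the projection:
$$\begin{aligned}A_s\Delta_s-A_{s-1}\Delta_{s-1}&\le\langle a_s,A_s\theta_s-A_{s-1}\theta_{s-1}-\alpha_s\theta_F\rangle\\&=A_s\langle a_s,\theta_s-\kappa_s\rangle+\alpha_s\langle a_s,z_{s-1}-\theta_F\rangle\\&\le-\tfrac12\alpha_s^2\|a_s\|^2+\alpha_s\langle a_s,z_{s-1}-\theta_F\rangle\\&\le\tfrac12\|z_{s-1}-\theta_F\|^2-\tfrac12\|z_s-\theta_F\|^2.\end{aligned}$$
Moreover, $\sqrt{A_s}-\sqrt{A_{s-1}}\ge\alpha_s/(2\sqrt{A_s})=1/(2\sqrt\beta)$, so $A_N\ge N^2/(4\beta)$. Summing gives the rate, and (A4) gives the last claim. ∎

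### B.2. Proof of Lemma 3.2

**The test.** Write $F=\varphi-e$. For $x\in\Theta$, let $y=y(x)$ minimize the majorant $H+D_e(\cdot,x)$ on $\Theta$. Up to a constant, this majorant is the known function $\varphi+\frac\beta2\|\cdot-\kappa\|^2-\langle\nabla e(x),\cdot\rangle$. By (A3),
$$b\triangleq\nabla e(x)-\nabla e(y)\in\partial_\Theta H(y),\qquad a\triangleq b+\beta(\kappa-y)\in\partial_\Theta F(y).$$
Expanding $\|b\|^2=\|a-\beta(\kappa-y)\|^2$ shows that $(y,a)$ is a $\beta$-step exactly when $\|b\|\le\beta\|\kappa-y\|$. This test costs two passes. If $\beta\ge M$, it succeeds with $x=\kappa$.

**Number of tests.** The definition of $y$ and (A2) give
$$H(y)-H(\theta_H)+D_e(y,x)\le D_e(\theta_H,x)\le\tfrac M2\|x-\theta_H\|^2.\tag{4}$$
Using (A2) again, $\|b\|\le M\|x-\theta_H\|$. By (A4), $\beta\|\kappa-y\|\ge\beta\|\kappa-\theta_H\|-\|b\|$. The test therefore succeeds whenever $\|x-\theta_H\|\le\frac\beta{2M}\|\kappa-\theta_H\|$.

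We test $x_1,x_2,\dots$ and stop at the first success. By Markov's inequality, the test fails at $x_s$ with probability at most $4(M/\beta)^32^{-s}$. The expected number of rounds is thus $O(\log(2M/\beta))$, and each round costs at most $S$ conditionally on being reached. ∎

### B.3. Proof of Lemma 4.1

Put $\Delta_s\triangleq\mathbb E[H(x_s)-H(\theta_H)]$ and $\zeta_s\triangleq v_s-\nabla e(x_{s-1})$. The assumption on $\beta$ gives $M\le n\beta$ and $M(1+\ell/\beta)\le2n\beta$.

**Variance.** The functions $w_k\triangleq\frac M2\|\cdot\|^2-e_k$ are convex and $M$-smooth. Let $w$ be their average. The function $H-w+\frac\ell2\|\cdot\|^2$ is convex and $0\in\partial_\Theta H(\theta_H)$. Hence, for $x\in\Theta$,
$$D_w(x,\theta_H)\le H(x)-H(\theta_H)+\tfrac\ell2\|x-\theta_H\|^2\le(1+\ell/\beta)\big(H(x)-H(\theta_H)\big).$$
The vector $-\zeta_s$ is $\nabla w_k(x_{s-1})-\nabla w_k(x_0)$ minus its conditional mean. Inserting $\nabla w_k(\theta_H)$ and using (A2),
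$$\mathbb E\|\zeta_s\|^2\le4M(1+\ell/\beta)(\Delta_{s-1}+\Delta_0)\le8n\beta(\Delta_{s-1}+\Delta_0).$$

**Descent.** Let $\omega\triangleq e+16n\beta\|\cdot\|^2$. The optimality of $x_s$ gives $\nabla\omega(x_{s-1})-\nabla\omega(x_s)+\zeta_s\in\partial_\Theta H(x_s)$. By convexity of $H$ and (A1),
$$H(x_s)-H(\theta_H)\le D_\omega(\theta_H,x_{s-1})-D_\omega(\theta_H,x_s)-D_\omega(x_s,x_{s-1})+\langle\zeta_s,x_s-\theta_H\rangle.$$
We have $\mathbb E\langle\zeta_s,x_{s-1}-\theta_H\rangle=0$ and $\langle\zeta_s,x_s-x_{s-1}\rangle-D_\omega(x_s,x_{s-1})\le\|\zeta_s\|^2/(64n\beta)$. By (A2) and (A4), $D_\omega(\theta_H,x_0)\le33n\,(H(x_0)-H(\theta_H))$. Summing up to $N=128n$,
$$\frac78\cdot\frac1N\sum_{s=1}^N\Delta_s\le\Big(\frac{33}{128}+\frac{N+1}{8N}\Big)\Delta_0\le\frac7{16}\Delta_0.$$
Jensen's inequality gives the first claim.

**Certified step.** Start successive epochs from the point $y(\kappa)$ of Section B.2. By (4) and (A4), their outputs satisfy the hypothesis of Lemma 3.2, with $S=O(n)$. Since $M/\beta\le n$, the second claim follows. ∎

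### B.4. Proof of Proposition 4.1

Use the splits (1), with $n=T$, $M=2L$, $\ell=L-\rho$ and $\beta=M/T+\sqrt{M\ell/T}$. Then $T\sqrt{\beta/\mu}=O(\Gamma_T(\mu))$. By Lemma 4.1, each $\beta$-step costs $O(T\log(2T))$ calls in expectation.

In the strongly convex case, run Algorithm 1 for $\lceil\sqrt{8\beta/\mu}\rceil$ iterations, and repeat from its output $\lceil\log_2(1/\varepsilon)\rceil$ times. In the convex case, run it once for $\lceil\sqrt{2\beta R^2/\varepsilon}\rceil$ iterations. Lemma 3.1 gives the accuracy in both cases. ∎

### B.5. Proof of Proposition 5.1

**The first bound.** Let $\sigma$ be uniform in $\{-1,1\}^T$, and let $b_t$ be the standard basis of $\mathbb R^T$. Take $f^t(\theta)=\frac\mu2\|\theta-T\sigma_tb_t\|^2$, so that $\theta^\star=\sigma$. The surrogates $f^t+\frac L2\|\cdot-\kappa\|^2$ are admissible and have one shape.

After $N\le T/2$ calls, at least $T/2$ signs are unseen, and they remain conditionally uniform. By symmetry, with probability at least $1/2$, at least half of them satisfy $\sigma_t\hat\theta_t\le0$. In that event $\|\hat\theta-\sigma\|^2\ge T/4$.

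The rest of the proof concerns the second bound. Write $\Gamma=\Gamma_K(\mu)$ and $\ell=L-\rho$.

**Surrogates for the tree.** Let $\lambda\in[n^{-1/2},1]$ and $\Lambda\triangleq L/(8\lambda)$. The Hessian $A^k$ of (2) satisfies $x^\top A^kx=\Lambda\|P_kx-\nu P_k\mathbf Cx\|^2$. For a unit vector $x$, Young's inequality gives
$$(1-\lambda)\|P_kx\|^2-\frac{1/\lambda-1}n\ \le\ \frac{x^\top A^kx}\Lambda\ \le\ (1+\lambda)\|P_kx\|^2+\frac{1+1/\lambda}n.$$
With $\ell_0\triangleq L(1-\lambda)/(8\lambda^2n)\le L/8$, it follows that
$$-\ell_0I\preceq A^k-\Lambda(1-\lambda)P_k\preceq\Lambda\Big(2\lambda+\frac2{\lambda n}\Big)I\preceq\frac L2I.$$
Define $B^k\triangleq\Lambda(1-\lambda)P_k+(L-\ell_0)I$. Then $0\preceq B^k-A^k\preceq LI$. Provided that $\ell_0\le\ell$, the quadratic with Hessian $B^k$ that is tangent to $F^k$ at $\kappa$ is therefore a majorant surrogate in $\mathcal S_{L,\rho}(F^k,\kappa)$.

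**Choice of parameters.** We distinguish two cases.

- If the first term of $\Gamma$ is at least the second, take $n=T$ and $\lambda=1$. Then $\ell_0=0$, and there is one shape.
- Otherwise $K^3\ell>T^2L$, so $K\ell\ge L$. Take $n=K$ and $\lambda=\sqrt{L/(K\ell)}\in[K^{-1/2},1]$. Then $\ell_0\le\ell/8$, and there are at most $K$ shapes.

In both cases, $\Gamma_0\triangleq\sqrt{n\Lambda/(2\mu)}$ is a quarter of the larger term of $\Gamma$. Thus $\Gamma_0\ge\Gamma/8\ge2n$. Set $\nu\triangleq1-n/\Gamma_0\in[\frac12,1)$.

Assign a letter $k(t)$ to each component, using every letter at least $\lfloor T/n\rfloor\ge T/(2n)$ times. Since $\sum_kP_k=I$ and $\|\mathbf C\|\le1$, the average of the $F^{k(t)}$ is strongly convex with parameter $\Lambda(1-\nu)^2/(2n)=\mu$. Its minimizer is the common zero $x^\star=(I-\nu\mathbf C)^{-1}b_\emptyset$, with coordinates $x^\star_w=(\nu/\sqrt n)^{|w|}$.

**Counting subsequences.** Let $j\triangleq\lceil6N/n\rceil$ and $D\triangleq2j-1$. Let $\mathcal W$ be the set of subsequences of some sequence of $N$ letters. For $i\ge j$, the fraction of words of length $i$ that lie in $\mathcal W$ is at most
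$$\binom Ni n^{-i}\le\Big(\frac{eN}{in}\Big)^i\le\frac12.$$
The words of length $i$ share the squared mass $\nu^{2i}$ of $x^\star$ equally. Hence every $x$ supported on $\mathcal W$ satisfies
$$\|x-x^\star\|^2\ge\frac12\sum_{i=j}^{2j-1}\nu^{2i}\ge\frac{\nu^{2j}}4\|x^\star\|^2\ge\frac1{16}e^{-24N/\Gamma_0}\|x^\star\|^2.\tag{5}$$
The last step uses $j\le6N/n+1$, $\nu\ge\frac12$ and $\nu\ge e^{-2(1-\nu)}$.

**The random instance.** Let $d\triangleq4(N+1)\dim V$. Let $E$ be the space of matrices with rows indexed by words and with $d$ columns, equipped with the Frobenius norm. The operators $P_k$ and $\mathbf C$ act on $E$ by left multiplication. Fix a unit vector $v\in\mathbb R^d$, and define $F^k$ on $E$ by (2) with $b_\emptyset v^\top$ in place of $b_\emptyset$.

Let $U=\bigoplus_kU_k$, where the $U_k$ are independent uniform orthogonal maps of the spaces $P_kE$. Set
$$f^t(\theta)\triangleq F^{k(t)}(U^\top\theta),\qquad\text{so that}\quad\theta^\star=U(x^\star v^\top).$$
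The operators $B^k$ commute with $U$, so they remain valid Hessians for the surrogates. The answer to a call $(t,\kappa)$ is then determined by $X=U^\top\kappa$ and $U\nabla F^{k(t)}(X)$.

**Revealing the rotation.** We generate $U$ during the run, using (A5). We maintain subspaces $\mathcal X_k\subseteq P_kE$, initially zero, on which $U$ is known.

To evaluate $U^\top\kappa$, draw a fresh standard Gaussian matrix $G\in E$. For each $k$, the part of $P_k\kappa$ in $U\mathcal X_k$ has a known preimage. The remaining part, if nonzero, has a preimage whose direction is uniform in the orthogonal complement of $\mathcal X_k$ in $P_kE$. We generate this direction by projecting $P_kG$ on that complement, and we add it to $\mathcal X_k$.

We then reveal $U$ on each block $P_k\nabla F^{k(t)}(X)$ using independent randomness, and add these blocks to the $\mathcal X_k$. At the end of the run, $U^\top\hat\theta$ is evaluated in the same way as $U^\top\kappa$.

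This uses at most $N+1$ Gaussian matrices, which we may draw in advance. Let $Z\subseteq\mathbb R^d$ be the span of all their rows. Let $\mathcal W_s$ be the set of words that are subsequences of the letters of the first $s$ calls, and define
$$\mathcal Y_s\triangleq\{xv^\top+Y:\ x\text{ is supported on }\mathcal W_s,\ \text{and the rows of }Y\text{ lie in }Z\}.$$
The subspace $\mathcal Y_s$ contains $b_\emptyset v^\top$ and all the Gaussian matrices. It is invariant under every $P_k$. It is also invariant under $\mathbf C^\top$, because $\mathcal W_s$ is closed under prefixes. Finally, $P_k\mathbf C\,\mathcal Y_{s-1}\subseteq\mathcal Y_s$ when $k$ is the letter of call $s$.

We claim that every $\mathcal X_k$ lies in $\mathcal Y_s$ after $s$ calls. Assume this for $s-1$. Each new direction of $X=U^\top\kappa$ is proportional to $P_kG$ minus an element of $\mathcal X_k$. These directions, and $X$ itself, therefore lie in $\mathcal Y_{s-1}$. If $k$ is the letter of the call, then
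$$\nabla F^k(X)=\Lambda(I-\nu\mathbf C^\top)P_k\big((I-\nu\mathbf C)X-b_\emptyset v^\top\big)\in\mathcal Y_s,$$
and so do its blocks. This proves the claim, and the same argument gives $U^\top\hat\theta\in\mathcal Y_N$.

**Conclusion.** Write $U^\top\hat\theta=xv^\top+Y$ accordingly, and let $\Pi$ project on $Z^\perp$. Multiplying on the right by $\Pi$ removes $Y$, so
$$\|\hat\theta-\theta^\star\|\ge\|x-x^\star\|\,\|\Pi v\|.$$
The law of $Z$ is rotation invariant and $\dim Z\le d/4$, so $\mathbb E[1-\|\Pi v\|^2]\le1/4$. Thus $\|\Pi v\|^2\ge1/2$ with probability at least $1/2$.

Together with (5) and $\Gamma_0\ge\Gamma/8$, this proves the second bound on average over $U$, and hence for some $U$. In both constructions, rescaling the linear terms changes $\|\theta^\star\|$ without changing any Hessian. ∎

### B.6. Proof of Lemma 6.1

**Choice of subgradients.** Put $d\triangleq z-z'$ and $V_j\triangleq V_\varphi(\tau_jz,\tau_jz')$. By (A3), choose $\xi_j\in\partial\varphi(\tau_jz)$ with $\langle\xi_j,-d\rangle=\nabla\varphi(\tau_jz,-d)$. Convexity gives $\varphi(\tau_jz')-\varphi(\tau_jz)\le-\nabla\varphi(\tau_jz',\tau_jd)$, and therefore $D_\varphi(\tau_jz',\tau_jz)\le V_j$.

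The vectors $a_j\triangleq\xi_j-\nabla e(\tau_jz)$ and $a'_j\triangleq\xi_j-\nabla e'(\tau_jz)$ are subgradients of $u$ and $u'$ at $\tau_jz$, and $a_j'-a_j=\nabla h(\tau_jz)$. Since $e$ and $e'$ are convex, both $D_u(\tau_jz',\tau_jz)$ and $D_{u'}(\tau_jz',\tau_jz)$ are at most $V_j$.

**One interval of the grid.** For any two indices $i,j$, (A1) gives
$$0\le D_u(\tau_iz',\tau_jz)\le V_i+(\tau_i-\tau_j)\langle a_i-a_j,z\rangle-\tau_i\langle a_i-a_j,d\rangle.$$
The same holds for $u'$, and the middle term is nonnegative by monotonicity.

Apply this inequality to $u'$ with the pair $(j+1,j)$ and to $u$ with the pair $(j,j+1)$. Divide by $\tau_{j+1}$ and $\tau_j$ respectively, and add. With $\pi_j\triangleq\langle a_j+a_j',z\rangle$, we obtain
$$\langle\nabla h(\tau_{j+1}z)-\nabla h(\tau_jz),d\rangle\le\frac{V_{j+1}}{\tau_{j+1}}+\frac{V_j}{\tau_j}+\frac{\tau_{j+1}-\tau_j}{\tau_j}(\pi_{j+1}-\pi_j).\tag{6}$$

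**Summation.** The grid satisfies $(\tau_{j+1}-\tau_j)/\tau_j=\delta(1-\tau_{j+1})$. The number $\pi_j$ is a subgradient at $\tau_j$ of the convex function $\psi(\tau)\triangleq(u+u')(\tau z)$. Since $\psi\ge0=\psi(0)$, all the $\pi_j$ are nonnegative. Summing by parts,
$$\sum_{j=-J}^{J-1}(1-\tau_{j+1})(\pi_{j+1}-\pi_j)\le(1-\tau_J)\pi_J+\sum_{j=-J+1}^{J-1}(\tau_{j+1}-\tau_j)\pi_j\le\psi(1).$$
The sum of (6) over $j$ therefore gives
$$\langle\nabla h(\tau_Jz)-\nabla h(\tau_{-J}z),d\rangle\le\delta\psi(1)+2\sum_{|j|\le J}V_j/\tau_j.$$
Finally, $h$ is $M$-smooth by (A2), and $\nabla h(0)=0$. Hence $\nabla h(\tau_{-J}z)$ and $\nabla h(z)-\nabla h(\tau_Jz)$ both have norm at most $\eta M\|z\|$. ∎

### B.7. Proof of Lemma 6.2

Translate so that $y=0$. Let $\bar u_k$ be the average of the $u_{k,t}$ over $I_k$, and let $\hat u_k$ be their average over the sample $t_{k,1},\dots,t_{k,m}$. Let $\bar u$ and $\hat u$ be the averages of these over $k$. Then
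$$H(\theta)-H(0)=\langle a,\theta\rangle+W(\theta)+\bar u(\theta).\tag{7}$$
All the $u_{k,t}$ are nonnegative, and $W(\theta)\ge\frac\beta2\|\theta\|^2$ on $\Theta$.

**Replacing one sample.** Fix $k$, and replace $t_{k,1}$ by an independent copy $t'$. Put $u\triangleq u_{k,t_{k,1}}$, $u'\triangleq u_{k,t'}$ and $h\triangleq u'-u$. The new objective is $\hat H'=\hat H+h/(nm)$. Let $z'$ be its minimizer on $\Theta$, and define
$$d\triangleq z-z',\qquad X\triangleq\langle\nabla h(z),d\rangle,\qquad Y\triangleq\sum_{|j|\le J}\frac{V_{u_{k,t_{k,0}}}(\tau_jz,\tau_jz')}{\tau_j}.$$
Optimality gives $\nabla\hat H(z,-d)\ge0$ and $\nabla\hat H'(z',d)\ge0$, so that $nm\,V_{\hat H'}(z,z')\le X$. Every term of $\hat H'$ is convex. Keeping only $W$ and the dilated terms of group $k$,
$$nm\beta\|d\|^2+4Y\le X.\tag{8}$$

**Applying the dilation inequality.** The functions $u$ and $u'$ were normalized with the same $\xi_k$, so Lemma 6.1 applies to them with $\varphi=\varphi_k$. The function $\varphi_k-u_{k,t_{k,0}}$ is $M$-smooth, and $\sum_j\tau_j=(2J+1)/2$. Therefore
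$$X\le\delta(u+u')(z)+2Y+(2J+1)M\|d\|^2+\eta^2M\|z\|^2+M\|d\|^2.$$
We bound $2Y$ with (8), and use $nm\beta\ge BM\ge5(2J+1)M$. This yields
$$X+\tfrac M2\|d\|^2\le2\delta(u+u')(z)+2\eta^2M\|z\|^2.$$
The left side is at least $h(z)-h(z')$, because $h$ is $M$-smooth. Also $\eta^2M\le\delta M/T\le\delta\beta$. Thus
$$h(z)-h(z')\le2\delta(u+u')(z)+2\delta\beta\|z\|^2.$$

**Taking expectations.** By independence and exchangeability,
$$\mathbb E\,u'(z)=\mathbb E\,u(z')=\mathbb E\,\bar u_k(z),\qquad\mathbb E\,u(z)=\mathbb E\,u'(z')=\mathbb E\,\hat u_k(z).$$
Hence $(1-\delta)\mathbb E\,\bar u_k(z)\le(1+\delta)\mathbb E\,\hat u_k(z)+\delta\beta\,\mathbb E\|z\|^2$. Average over $k$, divide by $1+\delta$, and recall that $1-\alpha=2\delta/(1+\delta)$:
$$\alpha\,\mathbb E\,\bar u(z)\le\mathbb E\,\hat u(z)+(1-\alpha)\,\mathbb E\,W(z).$$
By (7) and the nonnegativity of the dilated terms,
$$\alpha\,\mathbb E[H(z)-H(0)]\le\mathbb E\,\hat H(z)\le\mathbb E\,\hat H(\theta_H).$$

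**Value at the minimizer.** Convexity gives $u_{k,t}(\tau\theta)/\tau\le u_{k,t}(\theta)$ for $0<\tau<1$, and we have $4(2J+1)/m\le\delta$. Consequently,
$$\begin{aligned}\mathbb E\,\hat H(\theta_H)&\le\alpha\langle a,\theta_H\rangle+W(\theta_H)+(1+\delta)\bar u(\theta_H)\\&\le\alpha\big(H(\theta_H)-H(0)\big)+3\delta\,(W+\bar u)(\theta_H).\end{aligned}$$
By (7) and $H(\theta_H)\le H(0)$, we have $(W+\bar u)(\theta_H)\le-\langle a,\theta_H\rangle$. The lemma follows since $\alpha\ge3/4$. ∎

### B.8. Proof of Proposition 6.1

For $T<16$, Proposition 4.1 suffices. Assume $T\ge16$.

**Each rule contracts.** We check that $\mathbb E\|x_s-\theta_H\|^2\le\frac12\|x_{s-1}-\theta_H\|^2$ conditionally on $x_{s-1}$, so that Lemma 3.2 applies. For the base and acceleration rules, this is Lemma 3.1.

For the subsampling rule, put $\Delta\triangleq\|x_{s-1}-\theta_H\|$. By (A4), Lemma 6.2 and Lemma 3.1,
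$$\mathbb E\|z-\theta_H\|^2\le\frac2\beta\cdot4\delta\cdot\frac{Q\beta}2\Delta^2=\frac{\Delta^2}{25}.$$
The three $\beta$-steps give $\|x_s-z\|^2\le\frac18\|x_{s-1}-z\|^2$. By Minkowski's inequality,
$$\big(\mathbb E\|x_s-\theta_H\|^2\big)^{1/2}\le\Big(\frac{6/5}{\sqrt8}+\frac15\Big)\Delta\le\frac\Delta{\sqrt2}.$$

**Recurrence for the cost.** Let $S(i,\beta)$ be the worst-case expected number of calls of Algorithm 3. Adding a known convex quadratic preserves the level, and $\beta$ never decreases in a recursive call. All logarithms from Lemmas 3.2 and 4.1 are therefore $O(\log T)$.

If $\beta\ge2M$, then $S(i,\beta)\le4BnQ^i$. Otherwise, with $P\triangleq C\log T$ and $C$ large enough,
$$S(i,\beta)\le\begin{cases}P^2Bn\big(1+\sqrt{\beta_0/\beta}\big)&\text{(base)},\\P\big[BnQ^i+S(i,Q\beta)+S(i-1,\beta)\big]&\text{(subsampling)},\\P\big[BnQ^i+\sqrt Q\,S(i,Q\beta)\big]&\text{(acceleration)}.\end{cases}$$

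**Solving the recurrence.** Let $b(\beta)$ be the least integer $b\ge0$ with $Q^b\beta\ge2M$, and define
$$\bar S(i,\beta)\triangleq B\Big[nQ^i+Q\sqrt{nQ^iM/\beta}+n\sqrt{\beta_0/\beta}\Big].$$
We prove by induction on $i+b(\beta)$ that
$$S(i,\beta)\le(3P)^{i+b(\beta)+2}\,\bar S(i,\beta).$$
This is clear when $i=0$ or $b(\beta)=0$. In the subsampling case, $\bar S(i,Q\beta)+\bar S(i-1,\beta)\le2\bar S(i,\beta)$.

In the acceleration case we have $nQ^i<QM/\beta$, and hence $\sqrt Q\,nQ^i\le Q\sqrt{nQ^iM/\beta}$. This gives $\sqrt Q\,\bar S(i,Q\beta)\le2\bar S(i,\beta)$. Since $BnQ^i\le\bar S(i,\beta)$, the induction closes in both cases.

**The overhead.** For $\beta\ge M/T$, we have $i_0+b(\beta)\le2\log(2T)/\log Q+2$. Moreover, $B=O(Q^2\log(QT))$ and $nQ^{i_0}\le4QT$. With our choice of $Q$, the product of $(3P)^{i_0+b(\beta)+2}$, $B$ and $Q^{3/2}$ is $\exp(O(\sqrt{\log T\log\log T}))$. Thus
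$$S(i_0,\beta)\le\chi(T)\big(T+\Gamma_K(\beta)\big).$$

**The outer loop.** Take $\beta\triangleq\max(\mu,M/T)$, where $\mu\triangleq\varepsilon/R^2$ in the convex case. Use Algorithm 1 as in Section B.4. Each run takes $O(\sqrt{\beta/\mu})$ steps, and
$$\sqrt{\beta/\mu}\,\big(T+\Gamma_K(\beta)\big)\le T+\sqrt{TM/\mu}+\Gamma_K(\mu)=O\big(T+\Gamma_K(\mu)\big).$$
This proves both guarantees. ∎

### B.9. Proof of Proposition 2.1

**Upper bounds.** The algorithms of Propositions 4.1 and 6.1 always reach the stated accuracy, and only their cost is random. Stopping them after three times the bound on their expected cost leaves a success probability of at least $2/3$.

**Lower bounds.** The first part of Proposition 5.1 gives $N(\varepsilon)>T/2$, which suffices when $\Gamma_K(\mu)<16T$. Otherwise, its second part gives, for $\varepsilon\le1/100$,
$$N(\varepsilon)\ge\frac{\Gamma_K(\mu)}{192}\log\frac1{32\varepsilon}\ge\frac{\Gamma_K(\mu)}{960}\log\frac1\varepsilon.$$
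For the convex case, use the same instances with $\|\theta^\star\|=R$ and $\mu=200\varepsilon/R^2$. By (A4), $f(\hat\theta)-f^\star\le\varepsilon$ implies $\|\hat\theta-\theta^\star\|^2\le R^2/100$. This requires at least $c\,(T+\Gamma_K(\varepsilon/R^2))$ calls. ∎
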